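# A Short Proof of Asymptotically Safe Opponent Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Risk What You've Won" (RWYW) algorithm lets an agent in a repeated two-player zero-sum game stake its realized winnings on exploiting its opponent. A recent paper shows that RWYW is asymptotically safe: almost surely, its long-run average payoff is at least the game value. That proof uses the Doob decomposition and a martingale law of the iterated logarithm. We prove the same theorem, for every finite game and every adaptive opponent, from one convexity inequality for the hyperbolic cosine, followed by Markov's inequality and the Borel–Cantelli lemma. No martingale theorem is needed. The same inequality gives a finite-horizon tail bound and recovers the $O(\sqrt{T\log\log T})$ bound on the shortfall, with a constant that cannot be improved in general.

## Keywords

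Safety, Exploitation, Repeated Games, Approachability

## 1 Introduction

Equilibrium play secures the value of a two-player zero-sum game, but it can leave a weak opponent's mistakes unpunished. Punishing them usually requires a strategy that can itself be punished. A natural compromise is to take such risks only while ahead.

Ganzfried and Sandholm [4] formalized this rule as Risk What You've Won (RWYW) and showed that its expected payoff can fall below the game value. The recent paper [1] shows that the damage is limited. Its Theorem 4.1 states that RWYW is *asymptotically safe*, meaning that the average shortfall vanishes almost surely. The proof splits the winnings into a martingale and a predictable part, controls the second by the running maximum of the first, and then invokes Freedman's law of the iterated logarithm [3].

We give a proof that needs none of these steps. We follow a single quantity, the hyperbolic cosine of the agent's current shortfall. One inequality shows that its expectation grows slowly, whether the agent is ahead or behind. The probability of a linear shortfall is then exponentially small, and summing a geometric series proves the theorem (Sec. 4.2).

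Nothing quantitative is lost. In a finite game whose payoffs lie within $\Delta$ of the value, the same inequality shows that the shortfall after $T$ rounds is almost surely at most $(\Delta+o(1))\sqrt{2T\log\log T}$ (Sec. 5). The proof of the main theorem does not depend on this refinement.

## 2 Related Work

McCracken and Bowling [8] introduced $\varepsilon$-safe strategies and proved a limiting guarantee for an algorithm that adjusts $\varepsilon$ according to expected payoffs. RWYW is due to Ganzfried and Sandholm [4]. The definition of asymptotic safety and the theorem we reprove are from [1].

The shortest earlier route we know to this theorem is through approachability, a connection that [1] does not draw. RWYW satisfies Blackwell's condition [2] for the half-line $[v,\infty)$, where $v$ is the game value, so its asymptotic safety is a special case of Blackwell's theorem. Citing that theorem would only move the work elsewhere. Its standard proof has two stages. The first bounds the mean squared distance of the average payoff from the target by $O(1/T)$. This is not summable, so a second stage is needed for almost sure convergence. One can build an auxiliary supermartingale and apply Doob's maximal inequality, as in Perchet [10, Corollary 1.1], or pass to a sparse subsequence and interpolate. Neely [9, Theorem 3] proves a parallel result for queues, and Perchet [10, Corollary 1.5] obtains exponential bounds by adding a separate concentration inequality. Our proof keeps Blackwell's idea of tracking the distance to the target, but its first estimate is already summable, so it has no second stage.

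Our tools are classical. Bounding a convex function by its chord is the key step in Hoeffding's inequality [6]. Hajek [5] used exponential moments for processes whose drift is controlled only beyond a threshold. The closest technical antecedent is Pinelis [11, Theorem 3.2], who bounds the hyperbolic cosine of the norm of a martingale. Our contribution is to apply this potential directly to the shortfall of RWYW, which is not a martingale, and thereby avoid extracting a martingale at all.

## 3 Background

An agent and an opponent repeatedly play a finite two-player zero-sum game. It may be in normal or extensive form, with chance moves and imperfect information. Let $v$ be its value to the agent and $u_t$ the agent's realized payoff in round $t$. Fix $\Delta>0$ such that every possible payoff lies in $[v-\Delta,v+\Delta]$.

The history $H_t$ records everything that happened in the first $t$ rounds, including hidden information. The opponent is arbitrary. Its strategy for round $t+1$ may depend on $H_t$ and on the agent's mixed strategy for that round. Within a round, it observes only what the rules of the game allow.

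### 3.1 Safety

The *exploitability* of a mixed strategy $\pi$ is
$$\operatorname{expl}(\pi)=v-\min_{\sigma}u(\pi,\sigma),$$
where $u(\pi,\sigma)$ is the agent's expected payoff against the opponent strategy $\sigma$. Equilibrium strategies have exploitability zero. An algorithm is *safe* if it earns at least $v$ per round in expectation against every opponent [4].

### 3.2 Risk What You've Won

The agent's *winnings* and *shortfall* after $t$ rounds are
$$G_t=\sum_{s=1}^{t}(u_s-v),\qquad L_t=\max\{-G_t,0\},$$
with $G_0=L_0=0$. In round $t+1$, RWYW plays the strategy that does best against its opponent model among those with exploitability at most $\max\{G_t,0\}$. In particular, as in the analysis of [1], it plays an equilibrium strategy whenever its winnings are not positive. Therefore
$$\mathbf E[\,u_{t+1}-v\mid H_t\,]\ \ge\ 0\qquad\text{whenever } L_t>0. \tag{1}$$
This is the only property of RWYW that we use.

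## 4 Asymptotic Safety

Following [1], an algorithm is *asymptotically safe* if, against every opponent,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^{T}(u_t-v)\ \ge\ 0\qquad\text{almost surely.}$$

### 4.1 An example: Matching Pennies

Consider Matching Pennies with payoffs $\pm1$ against a uniformly random opponent. Whatever the agent does, $G_t$ is a simple symmetric random walk. Asymptotic safety therefore contains the strong law of large numbers for a fair coin, and any self-contained proof must establish at least that much.

A standard proof of that law shows that the expectation of an exponential grows by a factor $1+O(\lambda^2)$ per toss. The obvious analogue here, $e^{\lambda L_t}$, does not have this property. Starting from $G_t=0$, one round raises its expectation from $1$ to $(1+e^\lambda)/2\approx1+\lambda/2$, because the exponential has positive slope at zero.

The hyperbolic cosine grows just as fast but is flat at zero. This suits RWYW, since zero shortfall is exactly the case in which (1) gives no information.

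### 4.2 Asymptotic Safety of RWYW

**Theorem 4.1.** *In every finite two-player zero-sum game, RWYW is asymptotically safe.*

The proof bounds the next value of $\cosh(\lambda L_t)$ by a linear function of the next payoff. The slope of that function vanishes when the agent is ahead, and (1) controls the linear term when the agent is behind.

*Proof.* Fix an opponent and rescale the payoffs so that $\Delta=1$. Let $\lambda>0$, and write $X=u_{t+1}-v\in[-1,1]$. Since $-G_{t+1}\le L_t-X$, we have $0\le L_{t+1}\le|L_t-X|$. Hence
$$\cosh(\lambda L_{t+1})\ \le\ \cosh(\lambda L_t-\lambda X)\ \le\ \cosh\lambda\,\cosh(\lambda L_t)-X\sinh\lambda\,\sinh(\lambda L_t). \tag{2}$$
The second inequality holds because the middle expression is convex in $X$, the last is linear in $X$, and they agree at $X=\pm1$.

Given $H_t$, the product $X\sinh(\lambda L_t)$ has nonnegative mean: it is zero if $L_t=0$, and otherwise (1) applies. Taking expectations in (2) and iterating from $L_0=0$ gives
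$$\mathbf E\cosh(\lambda L_T)\ \le\ (\cosh\lambda)^T\ \le\ e^{\lambda^2T/2}, \tag{3}$$
where $\cosh\lambda\le e^{\lambda^2/2}$ follows by comparing power series. By Markov's inequality,
$$\Pr(L_T\ge\lambda T)\ \le\ \frac{e^{\lambda^2T/2}}{\cosh(\lambda^2T)}\ \le\ 2e^{-\lambda^2T/2}.$$
This is summable in $T$. By the Borel–Cantelli lemma, almost surely $G_T/T>-\lambda$ for all large $T$. Taking $\lambda=1,\frac12,\frac13,\dots$ completes the proof. $\square$

## 5 Rates and Approximate Baselines

### 5.1 Size of the Shortfall

The proof in [1] also gives an almost sure bound of $O(\sqrt{T\log\log T})$ on the shortfall. We recover it from (3) and make the constant explicit.

**Corollary 5.1.** *In a finite two-player zero-sum game with payoffs in $[v-\Delta,v+\Delta]$, RWYW satisfies the following against every opponent.*

*(a) For every $T\ge1$ and $a>0$,*
$$\Pr\Big(\max_{t\le T}L_t\ge a\Big)\le 2\exp\Big(-\frac{a^2}{2\Delta^2T}\Big).$$

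*(b) Almost surely,*
$$\limsup_{T\to\infty}\frac{L_T}{\sqrt{2T\log\log T}}\le\Delta.$$

For (a) we stop play when the shortfall reaches $a$. Part (b) is then the usual argument along geometrically spaced horizons.

*Proof.* Rescale so that $\Delta=1$.

(a) Replace every payoff after the first round with $L_t\ge a$ by $v$, and let $L'_t$ be the resulting shortfall. Whether the payoff of round $t+1$ is replaced is determined by $H_t$. If it is replaced, its excess over $v$ is zero. If it is not, then $L'_t=L_t$ and the payoff is unchanged. The modified payoffs therefore satisfy (1) and lie within $1$ of $v$. These are the only facts used to derive (3), so (3) holds for $L'_T$.

If $\max_{t\le T}L_t\ge a$, then $L'_T\ge a$. By Markov's inequality, this has probability at most $2e^{\lambda^2T/2-\lambda a}$. Take $\lambda=a/T$.

(b) Let $\varphi(T)=\sqrt{2T\log\log T}$, which is increasing for $T\ge3$. Fix $q>1$ and put $T_j=\lceil q^j\rceil$. For large $j$, part (a) gives
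$$\Pr\Big(\max_{t\le T_j}L_t\ge q\,\varphi(T_j)\Big)\le2(\log T_j)^{-q^2}\le2(j\log q)^{-q^2},$$
which is summable in $j$. So almost surely, for all large $j$ and all $T$ with $T_{j-1}<T\le T_j$,
$$\frac{L_T}{\varphi(T)}\le\frac{q\,\varphi(T_j)}{\varphi(T_{j-1})}.$$
The right side tends to $q^{3/2}$ as $j\to\infty$. Let $q$ decrease to $1$ along a sequence. $\square$

The constant in (b) cannot be improved in general. Khinchin's law of the iterated logarithm [7] states that a simple symmetric random walk $S_T$ has $\limsup_T S_T/\varphi(T)=1$ almost surely. Applied to $-G_T$ in the example of Sec. 4.1, it gives equality in (b).

### 5.2 Approximate Baselines

In large games, [1] replaces the equilibrium strategy and the value by approximations. Suppose that an agent measures its realized winnings against an estimate $\hat v$. Suppose also that, whenever those winnings are negative, it plays a baseline strategy whose worst-case expected payoff is $b$.

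Put $w=\min\{\hat v,b\}$. If the agent's total payoff after $t$ rounds is below $tw$, then it is below $t\hat v$, so the agent plays the baseline and expects at least $w$. Thus (1) holds with $w$ in place of $v$. The proofs of Theorem 4.1 and Corollary 5.1 then apply unchanged, with $\Delta$ bounding the distance of the payoffs from $w$. The guaranteed long-run average is $w$, which may be less than $v$.

## 6 Conclusion

The asymptotic safety of RWYW can be proved in the same way as the strong law for a fair coin, once the exponential is replaced by the hyperbolic cosine of the shortfall. The resulting inequality also controls the shortfall at every horizon and gives the best constant for its almost sure growth.

The argument needs bounded payoffs, and it needs the agent to know its realized winnings. Like the original theorem, it limits losses and says nothing about how much a weak opponent is exploited. It places no restriction on play while the agent is ahead, so any opponent model or search procedure can be used in those rounds without changing the proof.
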